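# Correlated Equilibria with Logarithmically Many Switches in Graphical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study correlated equilibria that are run by a clock: a mediator draws a hidden time, and each recommendation is read off a personal schedule. Consider any graphical game with bounded degree and a bounded number of actions, of arbitrary tree-width. We show that an $\varepsilon$-correlated equilibrium in which each player switches action only $O(\log(1/\varepsilon))$ times can be computed in time polynomial in the size of the game and $\log(1/\varepsilon)$. The best earlier bounds we know of are linear in the number of players or roughly linear in $1/\varepsilon$.

The underlying idea is a no-regret rule that stays within a factor $1\pm\theta$ of a reference strategy and, for a fixed number of actions, changes that reference only $O(\theta^{-2}\log T)$ times in $T$ rounds. When all players use it, their average play can be compressed to a schedule with $O(\log T)$ steps per player, with no change in any payoff or regret. We also give a maximum entropy equilibrium relative to the reference strategies whose partition functions are all local.

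## 1 INTRODUCTION

In a large multi-agent system, each agent usually interacts with only a few others. Graphical games [Kearns et al., 2001] use this fact to describe a game in space linear in the number of players. Such a description is most useful if the game also has a solution that is equally small, easy to find and easy to carry out.

Nash equilibria are small and easy to carry out, but they are hard to find even approximately [Rubinstein, 2018]. For correlated equilibria (CE) [Aumann, 1974], two kinds of representation are available.

The first is a mixture of product distributions. Such mixtures are produced by no-regret learning and by the algorithm of Papadimitriou and Roughgarden [2008], and they are easy to sample. However, each player needs one strategy for every component. At high accuracy, the known bounds on the total size are quadratic in the number of players.

The second is a Markov network. Kakade et al. [2003] showed that every CE has the same neighborhood marginals as a Markov network no larger than the game. Ortiz, Schapire and Kakade [2007] showed that the maximum entropy CE (Maxent CE) needs only one parameter per incentive constraint. These representations have linear size, but the methods given for computing and sampling them are guaranteed to be efficient only for bounded tree-width. Ortiz et al. asked whether some natural learning rule leads to CE that are compact and reflect the structure of the graph.

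In this paper, we give a positive answer for approximate CE, using a third representation modeled on the traffic light. Every player has a *schedule* that prescribes a strategy for each time of day, and the mediator draws one hidden time. The number of distinct joint states may be large, because different players switch at different moments. The size of the representation depends only on how often each individual player switches.

For bounded degree and a bounded number of actions, we show that $O(\log(1/\varepsilon))$ switches per player can be achieved in polynomial time. The resulting $\varepsilon$-CE takes $O(\log^2(1/\varepsilon))$ bits per player, regardless of the size of the population, and it is sampled by table lookup.

The reason is a fact about online learning. A no-regret player must adjust its mixed strategy often, but it needs to make a *large* change only logarithmically many times. In a graphical game, the combined effect of all the small adjustments can be reproduced exactly by correlation inside neighborhoods. Only the large changes need to be recorded one by one.

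## 2 PRELIMINARIES

There are $n$ players, and player $i$ has an action set $A_i$ with $2\le |A_i|\le m$. The players are the vertices of an undirected graph with distance $d(\cdot,\cdot)$. The *neighborhood* $N_i$ consists of $i$ and its neighbors. We assume $|N_i|\le k$, where $k\ge2$, so at most $k^s$ players lie within distance $s$ of any player.

For a set $S$ of players, let $A_S=\prod_{i\in S}A_i$. For a profile $x$ of mixed strategies, let $x_S=\bigotimes_{i\in S}x_i$. We write $\langle\mu,f\rangle=\sum_a\mu(a)f(a)$ and $[v]^+=\max(v,0)$.

The payoff of player $i$ is given by a table $M_i:A_{N_i}\to[0,1]$. For an ordered pair $p=(\alpha,\beta)$ of distinct actions of $i$, the *gain* is
$$G_{i,p}(a)=\mathbf 1[a_i=\alpha]\,\big(M_i(\beta,a_{-i})-M_i(a)\big).$$
A distribution $P$ on joint actions is an *$\varepsilon$-CE* if $\sum_p[\mathbb E_P G_{i,p}]^+\le\varepsilon$ for every $i$. Then no player gains more than $\varepsilon$ from any deviation that depends on its recommendation. This condition involves only the neighborhood marginals of $P$.

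A *schedule* $y$ assigns to each player a step function $y_i$ from $[0,1)$ to its mixed strategies. Its *law* is
$$P_y(a)=\int_0^1\prod_{i=1}^n y_i(\tau)(a_i)\,d\tau .$$
Its *length* is the largest number of steps of any one $y_i$. It is *pure* if every value of every $y_i$ is a single action. The mediator draws $\tau$ uniformly and tells each player only its own action.

In *online learning*, a player chooses a mixed strategy $x^t$ in round $t$ and then observes a payoff vector $u^t\in[0,1]^{A_i}$. Define
$$g_{(\alpha,\beta)}(x,u)=x(\alpha)\big(u(\beta)-u(\alpha)\big),\qquad R_p(T)=\sum_{t\le T}g_p(x^t,u^t).$$
The numbers $R_p(T)$ are the player's *regrets*. In a game, $u^t$ is the vector of expected payoffs against the current mixed strategies of the neighbors. The *average play* $P^T=\frac1T\sum_t\bigotimes_i x_i^t$ then satisfies $\mathbb E_{P^T}G_{i,p}=R_{i,p}(T)/T$.

We call $x$ *$\theta$-close* to $\bar x$ if $|x(\alpha)-\bar x(\alpha)|\le\theta\bar x(\alpha)$ for every action $\alpha$. A sequence $x^1,\dots,x^T$ is *$(\theta,L)$-anchored* if the rounds can be split into at most $L$ intervals so that, in each interval, all strategies are $\theta$-close to one strategy. We call that strategy the *anchor*.

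## 3 SHORT SCHEDULES AND THEIR PROPERTIES

This section states the results. The proofs are in Sections 4 and 5. We have not tried to optimize the powers of $k$ and $m$.

### 3.1 STABILITY OF NO-REGRET PLAY

**Theorem 1 (Anchored Learning).** *For every $\theta\in(0,1]$ there is a deterministic learning rule for a player with at most $m$ actions such that, for every payoff sequence and every $T\ge1$,*
$$\sum_p[R_p(T)]^+\le 17m^2\sqrt{T+1}\,\ln(T+1),$$
*and $x^1,\dots,x^T$ is $(\theta,L)$-anchored with $L\le401\,m^4\theta^{-2}\ln(T+1)$. The anchors have full support.*

The regret bound does not depend on $\theta$. The number of anchors is constrained from below as follows.

**Proposition 1 (Necessary Changes).** *Let $\theta\in[0,1/2]$ and $R>0$. Suppose that, on every payoff sequence of length $T$, a deterministic rule for two actions ends with both regrets at most $R$ and is $(\theta,L)$-anchored. Then*
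$$T\le 8RL\,e^{6\theta^2L}.$$
*In particular, if $\theta>0$ then $L\ge\frac1{7\theta^2}\ln\frac{\theta^2T}{8R}$.*

For two actions, regret $\tilde O(\sqrt T)$ and $T^{-1/5}\le\theta\le1/2$, the order $\theta^{-2}\log T$ is therefore optimal.

The case $\theta=0$ is learning with limited switching, where polynomially many switches are known to be necessary for such regret [Chen et al., 2020]. The closest result we know for $\theta>0$ is due to Gatmiry and Mhammedi [2023]. Their iterates stay in a small Dikin ellipsoid around a landmark that is updated $\tilde O(\sqrt T)$ times. They treat general convex sets and have better dependence on the dimension. On the simplex, Theorem 1 reduces the dependence of the number of updates on $T$ to a logarithm.

### 3.2 COMPACT REPRESENTATION

**Theorem 2 (Representation of Learned Play).** *Suppose every player of a graphical game uses the rule of Theorem 1 with $\theta=1/(2k^5)$. For every $T$, the average play $P^T$ is an $\varepsilon$-CE with $\varepsilon=17m^2\sqrt{T+1}\ln(T+1)/T$. Moreover:*

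*(a) There is a schedule of length $O(m^6k^{19}\log(T+1))$ whose law has exactly the same expected payoffs and gains as $P^T$.*

*(b) There is a schedule of length $O(m^{k+4}k^{19}\log(T+1))$ whose law has exactly the same neighborhood marginals as $P^T$.*

*After a setup that depends only on the graph, each player's part of either schedule is determined by the payoffs and the play within distance 4.*

The rule is uncoupled. A player needs only its own payoff vectors and the bounds $k$ and $m$. Part (b) uses the notion of equivalence of Kakade et al. [2003].

### 3.3 PROBABILISTIC STRUCTURE

Our schedules come from an intermediate representation that is close to that of the Maxent CE.

Put $\chi=k^4$. Greedily color the players with $\chi$ colors so that distinct players of the same color are at distance at least 5. Fix a schedule $\bar x$ of length at most $L$ whose values have full support; it will consist of the players' anchors.

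For each player $j$, let $\Pi_j$ be the partition of $[0,1)$ into intervals generated by the breakpoints of all $\bar x_h$ with $d(h,j)\le3$. Thus $|\Pi_j|\le k^3L$. For $I\in\Pi_j$ we write $\bar x_h(I)$ for the constant value of such an anchor on $I$.

A family of *tables* $Q$ specifies a distribution $Q_{j,I}$ on $A_{N_j}$ for every $j$ and every $I\in\Pi_j$. Its *block law* $P_Q$ is sampled as follows.

1. Draw a uniform time $\tau$ and an independent uniform color $c$.
2. For each $j$ of color $c$, independently draw $a_{N_j}$ from $Q_{j,I}$, where $\tau\in I\in\Pi_j$. These neighborhoods are disjoint.
3. Draw the action of every remaining player $h$ independently from $\bar x_h(\tau)$.

Given $(\tau,c)$, this is a Markov network with potentials on neighborhoods, and it can be sampled exactly on any graph.

Suppose $d(i,j)\le2$ and $I\in\Pi_j$. Then all anchors in $N_i$ are constant on $I$. For a function $f$ on $A_{N_i}$, let $f^{j,I}(a_{N_j})$ be the expectation of $f$ when the players in $N_i\setminus N_j$ independently follow these anchors.

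Let $w_{j,I}=|I|/\chi$. The *entropy of $Q$ relative to the anchors* is
$$\mathcal H(Q)=-\sum_{j,I}w_{j,I}\,\mathrm{KL}\big(Q_{j,I}\,\|\,\bar x_{N_j}(I)\big).$$
For a vector $\lambda=(\lambda_{i,p})$, which has fewer than $nm^2$ entries, define
$$Q^\lambda_{j,I}(a)\ \propto\ \bar x_{N_j}(I)(a)\,\exp\Big(-\sum_{i:\,d(i,j)\le2}\ \sum_p\lambda_{i,p}\,G^{j,I}_{i,p}(a)\Big).\tag{1}$$

**Theorem 3 (Maximum Entropy Relative to Anchors).** *Let $\bar x$ be the anchors produced by the learning rule in Theorem 2 or by the algorithm in Theorem 4, and let $\varepsilon$ be the accuracy guaranteed there. Among the tables with $\mathbb E_{P_Q}G_{i,p}\le2\varepsilon$ for all $i$ and $p$, there is a unique maximizer $Q^*$ of $\mathcal H$. It equals $Q^{\lambda^*}$ for some $\lambda^*\ge0$. Starting from $\lambda=0$, after $s$ simultaneous updates*
$$\lambda_{i,p}\leftarrow\Big[\lambda_{i,p}+m^{-2}\big(\mathbb E_{P_{Q^\lambda}}G_{i,p}-2\varepsilon\big)\Big]^+\tag{2}$$
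*we have $\mathrm{KL}(P_{Q^*}\|P_{Q^\lambda})\le m^2n^2/(2\varepsilon^2s)$.*

The form (1) and the use of dual gradient steps follow Ortiz et al. [2007]. Here every normalizing constant is a sum over a single neighborhood, so no assumption on tree-width is needed. The distribution $P_{Q^*}$ is in general different from the Maxent CE of the game.

### 3.4 COMPUTATION

Learning takes a number of rounds polynomial in $1/\varepsilon$. Our main computational result removes this cost.

**Theorem 4 (Short Schedule Computation).** *There is a deterministic algorithm that, given a graphical game with rational payoff tables and a rational $\varepsilon\in(0,1/2]$, outputs a schedule of length $O(m^6k^{19}\log(km/\varepsilon))$ whose law is an $\varepsilon$-CE. Its running time is polynomial in the size of the game and the bit length of $\varepsilon$.*

**Corollary 1 (Traffic Lights).** *For fixed $k$ and $m$, the schedule in Theorem 4 can be made pure, with length $O(\log(1/\varepsilon))$ and breakpoints of $O(\log(1/\varepsilon))$ bits. The running time remains polynomial.*

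To compare with earlier work, fix $k$ and $m$. A mixture of $s$ product distributions is a schedule of length $s$.

Jiang and Leyton-Brown [2015], refining Papadimitriou and Roughgarden [2008], compute an exact CE supported on $O(n)$ joint actions, which gives length $O(n)$. No-regret learning gives length $O(1/\varepsilon^2)$ [Foster and Vohra, 1999, Hart and Mas-Colell, 2000]. Optimistic learning improves the dependence on accuracy to $\tilde O(1/\varepsilon)$ [Anagnostides et al., 2022]. For $\varepsilon=n^{-c}$ with a constant $c\ge1$, these bounds on the total size are at least quadratic in $n$. Corollary 1 gives $O(n\log^2n)$ bits.

Converting a known CE to a Markov network is not a general substitute, because recovering the parameters of a Markov network from its marginals is hard in the worst case [Bresler et al., 2014].

Chen et al. [2026] study a different measure, the total number of components of a mixture. For three-player games with many actions, they show that achieving any fixed number of components at inverse-polynomial accuracy is PPAD-hard. Our schedules may have many components, but they change each player's strategy rarely.

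## 4 COMPUTING SHORT SCHEDULES

### 4.1 TWO LEMMAS ABOUT ONE PLAYER

Fix a player with $K\le m(m-1)$ ordered pairs of actions. For a positive vector $\lambda\in\mathbb R^K$, let $\pi(\lambda)$ be the stationary distribution of the continuous-time chain that moves from $\alpha$ to $\beta$ at rate $\lambda_{(\alpha,\beta)}$. It is unique and has full support. Throughout, put
$$r=\theta/(20m).$$

The first lemma is standard. Part (a) underlies the existence proof of Hart and Schmeidler [1989]. An argument like that of part (b) is used by Anagnostides et al. [2022].

**Lemma 1.** *(a) For every $u$, we have $\sum_p\lambda_p\,g_p(\pi(\lambda),u)=0$.*

*(b) If $\theta\le1$ and $\lambda'_p/\lambda_p\in[1-4r,1+4r]$ for every $p$, then $\pi(\lambda')$ is $\theta$-close to $\pi(\lambda)$.*

*Proof.* In (a), the coefficient of $u(\beta)$ is the stationary flow into $\beta$ minus the flow out of it, which is zero.

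For (b), we use the Markov chain tree theorem [Anantharam and Tsoucas, 1989]. It states that $\pi(\lambda)(\alpha)$ is proportional to the sum, over spanning trees directed toward $\alpha$, of the product of the rates on the tree. Each tree has at most $m-1$ edges. Since $r\le1/40$, we have $(1+4r)/(1-4r)\le1+10r$. The ratio of the two stationary probabilities, in either order, is therefore at most $(1+10r)^{m-1}\le e^{\theta/2}$. Finally, $e^{\theta/2}\le1+\theta$ and $e^{-\theta/2}\ge1-\theta$. ∎

The second lemma is the source of the logarithm. The player holds an *allowance* $\sigma_p$ for each regret, and time is divided into *epochs*. Under condition (4) below, an epoch that changes some allowance by a noticeable fraction also increases the product of the allowances, apart from an error term. That product can grow only polynomially in $T$.

**Lemma 2.** *Let $g^1,\dots,g^T\in[-1,1]^K$, and split the rounds into consecutive epochs $e=1,\dots,E$. Let $0<B_0\le B_e\le B$ for all $e$. Define $\sigma^1_p=B_0$ and*
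$$z^e_p=\frac1{\sigma^e_p}\sum_{t\in e}g^t_p,\qquad \sigma^{e+1}_p=\max\{\sigma^e_p(1-z^e_p),\,B_e\}.\tag{3}$$
*Suppose that, for every $e$, we have $\|z^e\|_\infty\le1/2$ and*
$$\sum_pz^e_p+2\|z^e\|_2^2\le\eta_e.\tag{4}$$
*Put $\Lambda=K\ln\frac{B+T}{B_0}+\sum_e\eta_e$. Then*
$$\sum_e\|z^e\|_2^2\le\Lambda\qquad\text{and}\qquad\sum_p\Big[\sum_tg^t_p\Big]^+\le KB_0+B\Lambda .$$

*Proof.* Let $J^e_p=\ln\frac{\sigma^{e+1}_p}{\sigma^e_p(1-z^e_p)}\ge0$. For $|z|\le1/2$ we have $\ln(1-z)\ge-z-z^2$. Together with (4), this gives
$$\sum_p\ln\frac{\sigma^{e+1}_p}{\sigma^e_p}\ \ge\ \|z^e\|_2^2-\eta_e+\sum_pJ^e_p .$$
By induction, $\sigma^{e+1}_p$ is at most $B$ plus the number of rounds in the first $e$ epochs. Summing over $e$ therefore yields
$$\sum_e\|z^e\|_2^2+\sum_{e,p}J^e_p\le\Lambda .\tag{5}$$
This proves the first claim.

If $J^e_p>0$, then $\sigma^{e+1}_p=B_e\le B$. In all cases,
$$\sigma^{e+1}_p-\sigma^e_p(1-z^e_p)=\sigma_p^{e+1}\big(1-e^{-J^e_p}\big)\le BJ^e_p .$$
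Consequently,
$$\sum_tg^t_p=\sum_e\sigma^e_pz^e_p\le B_0-\sigma^{E+1}_p+B\sum_eJ^e_p\le B_0+B\sum_eJ_p^e .$$
Take positive parts, sum over $p$ and apply (5). ∎

### 4.2 COMPRESSION

For the rest of Section 4, let $\theta=1/(2k^5)$. Let $\mathcal S$ be the family of nonempty subsets of neighborhoods.

Given a profile $\bar x$ of mixed strategies, let $\mathcal D(\bar x)$ be the polytope of families $D=(D_S)_{S\in\mathcal S}$ of functions $D_S:A_S\to\mathbb R$ such that

- summing $D_S$ over any one coordinate gives zero, and
- $|D_S(a_S)|\le\theta^{|S|}\,\bar x_S(a_S)$ for every $a_S$.

For $D\in\mathcal D(\bar x)$, define
$$\mu_i[\bar x,D]=\bar x_{N_i}+\sum_{\emptyset\ne S\subseteq N_i}D_S\otimes\bar x_{N_i\setminus S}.$$
This expansion has the form of the decomposition of Hoeffding [1948]. It is affine in $D$. It is a probability distribution because the added terms have total mass zero and $(1+\theta)^k-1<1$.

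If each $x_h$ is $\theta$-close to $\bar x_h$, then expanding the product shows that
$$D_S=\bigotimes_{h\in S}(x_h-\bar x_h)\quad\text{satisfies}\quad D\in\mathcal D(\bar x),\qquad\mu_i[\bar x,D]=x_{N_i}.\tag{6}$$

An *anchored path of length $L$* consists of a schedule $\bar x$ of length at most $L$, with values of full support, and a step function $D(\tau)\in\mathcal D(\bar x(\tau))$. The function $D$ may have any finite number of steps. The *marginals* of the path are
$$\bar\mu_i=\int_0^1\mu_i[\bar x(\tau),D(\tau)]\,d\tau .$$

**Lemma 3.** *Consider an anchored path of length $L$.*

*(a) There are tables $Q^\circ$, with $Q^\circ_{j,I}\le2\bar x_{N_j}(I)$, whose block law has neighborhood marginals $\bar\mu_i$.*

*(b) Suppose each player $i$ is given at most $F$ test functions on $A_{N_i}$, where $F\ge1$. There is a schedule of length at most $2k^9FL$ under whose law each test $f$ of each player $i$ has expectation $\langle\bar\mu_i,f\rangle$.*

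*Both can be computed in polynomial time from an explicit rational description of the path and the tests.*

*Proof.* We first compute expectations under an arbitrary block law. A neighborhood $N_i$ meets $N_j$ exactly when $d(i,j)\le2$. For a given color, at most one $j$ has this property.

Let $f$ be a function on $A_{N_i}$ and put $f_0=\int_0^1\langle\bar x_{N_i}(\tau),f\rangle\,d\tau$. Condition on the color. If no such $j$ exists, the expectation of $f$ is $f_0$. Otherwise it is $\sum_{I\in\Pi_j}|I|\langle Q_{j,I},f^{j,I}\rangle$, and this expression would equal $f_0$ if each $Q_{j,I}$ were $\bar x_{N_j}(I)$. Averaging over colors gives
$$\mathbb E_{P_Q}f=f_0+\sum_{j:\,d(i,j)\le2}\ \sum_{I\in\Pi_j}w_{j,I}\,\big\langle Q_{j,I}-\bar x_{N_j}(I),\,f^{j,I}\big\rangle.\tag{7}$$

(a) Give each $S\in\mathcal S$ an *owner* $j$ with $S\subseteq N_j$. For $I\in\Pi_j$, let $\bar D_{S,I}$ be the average of $D_S(\tau)$ over $I$. Define
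$$Q^\circ_{j,I}=\bar x_{N_j}(I)+\chi\sum_{S\text{ owned by }j}\bar D_{S,I}\otimes\bar x_{N_j\setminus S}(I).$$
The anchors of $N_j$ are constant on $I$, so the averages inherit both defining properties of $D_S$. The added term has total mass zero. Its pointwise absolute value is at most $\bar x_{N_j}(I)$ times
$$\chi\big((1+\theta)^k-1\big)\le\tfrac32\chi k\theta=\tfrac34 .$$
Hence $Q^\circ_{j,I}$ is a distribution with the stated upper bound.

Substitute these tables into (7). If $S\not\subseteq N_i$, then $f^{j,I}$ does not depend on some coordinate in $S$, and the term for $S$ vanishes.

If $S\subseteq N_i$, its owner $j$ is within distance 2 of $i$. The anchors of $N_i$ are constant on every $I\in\Pi_j$, so the total contribution of $S$ is
$$\sum_{I\in\Pi_j}|I|\,\big\langle\bar D_{S,I}\otimes\bar x_{N_i\setminus S}(I),f\big\rangle=\int_0^1\big\langle D_S(\tau)\otimes\bar x_{N_i\setminus S}(\tau),f\big\rangle\,d\tau .$$
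Summing over $S$ gives $\mathbb E_{P_{Q^\circ}}f=\langle\bar\mu_i,f\rangle$.

(b) By (7), a table $Q^\circ_{j,I}$ affects the tests only through at most $k^2F$ numbers $\langle Q^\circ_{j,I},f^{j,I}\rangle$. By Carathéodory's theorem, we can replace it by a table $Q_{j,I}$ that has the same numbers and is supported on at most $k^2F+1$ points.

For each color $c$, define a schedule $y^c$ as follows. For each $j$ of color $c$ and each $I\in\Pi_j$, cut $I$ into subintervals, one for each support point of $Q_{j,I}$, with lengths proportional to their probabilities. On each subinterval, the members of $N_j$ play that support point. All other players follow their anchors.

If $N_i$ meets such an $N_j$, then the players of $N_i\setminus N_j$ follow anchors that are constant on $I$. Each test therefore has the same expectation under $y^c$ as under $P_Q$ conditioned on $c$.

Finally, rescale the schedules $y^c$ to duration $1/\chi$ and concatenate them. The length is at most $\chi\cdot k^3L\,(k^2F+1)\le2k^9FL$.

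All integrals above are finite sums. The Carathéodory step amounts to finding a basic feasible solution of a linear system. ∎

### 4.3 ALGORITHM

The algorithm simulates $T$ rounds, skipping over long runs of identical ones. Put
$$B=2/r=80mk^5,\qquad T=\big\lceil(160m^3k^5/\varepsilon)^2\big\rceil .$$
Start with $\sigma_{i,p}=B$ and $z_{i,p}=0$. Repeat the following *phase* until $T$ rounds have been simulated.

1. Put $\hat\sigma_{i,p}=\lceil\sigma_{i,p}\rceil$ and $\bar x_i=\pi(1/\hat\sigma_i)$, with reciprocals taken coordinatewise.

2. Find $D\in\mathcal D(\bar x)$ such that the numbers $g_{i,p}(D)=\langle\mu_i[\bar x,D],G_{i,p}\rangle$ satisfy
$$\sum_p\frac{g_{i,p}(D)+4r\,|g_{i,p}(D)|}{\hat\sigma_{i,p}}\le0\qquad\text{for every }i.\tag{8}$$

3. Use $(\bar x,D)$ in consecutive rounds. Each round adds $g_{i,p}(D)/\sigma_{i,p}$ to $z_{i,p}$. Stop after the first round in which $\|z_i\|_\infty>r$ for some $i$, or after round $T$.

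4. Every player with $\|z_i\|_\infty>r$ ends its epoch. It sets $\sigma_{i,p}\leftarrow\max\{\sigma_{i,p}(1-z_{i,p}),B\}$ and then $z_i\leftarrow0$.

Identify round $t$ with the interval $[(t-1)/T,\,t/T)$. This gives an anchored path. Output the schedule of Lemma 3(b), with the gains as tests.

### 4.4 CONVERGENCE

**Lemma 4.** *The system in Step 2 is feasible.*

*Proof.* Let $V_i$ be the box of vectors $\lambda_i$ with $\lambda_{i,p}\hat\sigma_{i,p}\in[1-4r,1+4r]$ for all $p$. Condition (8) says that $\langle\lambda_i,g_i(D)\rangle\le0$ for every $\lambda_i\in V_i$.

Let $C_i=\{c\lambda_i:0\le c\le1,\ \lambda_i\in V_i\}$, which is compact and convex. The function
$$\varphi(D,\lambda)=\sum_i\langle\lambda_i,g_i(D)\rangle$$
is affine in each argument on $\mathcal D(\bar x)\times\prod_iC_i$.

Given $\lambda$, write $\lambda_i=c_i\lambda_i'$ with $\lambda'_i\in V_i$, and set $x_i=\pi(\lambda_i')$. By Lemma 1(b), $x_i$ is $\theta$-close to $\bar x_i$. By Lemma 1(a), the family $D$ in (6) has $\varphi(D,\lambda)=0$.

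The minimax theorem now gives a single $D$ with $\varphi(D,\lambda)\le0$ for all $\lambda$. Setting $\lambda_j=0$ for $j\ne i$ proves (8) for player $i$. ∎

*Proof of Theorem 4.* Fix a player and drop its index. Each round changes each $z_p$ by at most $1/B=r/2$, so $\|z^e\|_\infty\le3r/2$ at the end of every epoch. We regard the last epoch as ending at round $T$.

Since $\sigma_p\ge2/r$, we have $1\le\hat\sigma_p/\sigma_p\le1+r/2$. Also $(1+3r)(1+r/2)\le1+4r$. Hence every vector with coordinates $(1\pm3r)/\sigma_p$ lies in the box of Lemma 4, and (8) implies
$$\sum_p\frac{g_p+3r|g_p|}{\sigma_p}\le0 .$$
The allowances are constant during an epoch. Summing over its rounds and using the triangle inequality gives
$$\sum_pz^e_p+2\|z^e\|_2^2\ \le\ \sum_pz^e_p+3r\|z^e\|_1\ \le\ 0 .$$
Lemma 2 therefore applies with $\eta_e=0$ and $B_0=B_e=B$, and with $\Lambda\le m^2\ln(T+1)$.

*Length.* Every epoch except possibly the last has $\|z^e\|_2^2>r^2$. The player's anchor changes only between its own epochs. The path therefore has length
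$$L\le1+\Lambda/r^2=O\big(m^4k^{10}\log(km/\varepsilon)\big).$$
Lemma 3(b) with $F=m^2$ gives the stated length of the schedule.

*Accuracy.* By Lemma 2 and the inequality $1+\ln(T+1)\le2\sqrt T$,
$$\sum_p\big[\langle\bar\mu_i,G_{i,p}\rangle\big]^+\le\frac{B(K+\Lambda)}T\le\frac{160m^3k^5}{\sqrt T}\le\varepsilon .$$
The output has the same expected gains.

*Time.* Each phase ends at least one epoch, so there are at most $nL$ phases. Step 2 is a linear program once the absolute values are replaced by auxiliary variables. Its size is polynomial because $\sum_{S\subseteq N_i}|A_S|\le|A_{N_i}|^2$.

The coefficients of this program depend only on the game and on the integers $\hat\sigma_{i,p}\le B+T$. So it has a solution, computable in polynomial time, whose bit length is bounded by one polynomial common to all phases.

The numbers $\sigma_{i,p}$ and $\sigma_{i,p}z_{i,p}$ are integer combinations of $B$ and the gains of these solutions, with coefficients at most $T$ in absolute value. They therefore have polynomial bit length. The duration of a phase is found by division. The path has at most $nL$ pieces, so Lemma 3 also takes polynomial time. ∎

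*Proof of Corollary 1.* Apply Theorem 4 with accuracy $\varepsilon/2$. Color the players with $k^2$ new colors so that no neighborhood contains two players of the same color, and process the colors in turn.

Each player $h$ of the current color takes the common refinement of the steps of all players within distance 2 of $h$, including itself. It cuts each resulting interval into at most $m$ pieces, in proportion to its mixed strategy there, and plays the corresponding pure actions. In any neighborhood containing $h$, the other players' strategies are constant on that interval and are not being modified. All neighborhood marginals are therefore preserved.

Each color multiplies the length by at most $mk^2$. We obtain a pure schedule of length $\ell=O(\log(1/\varepsilon))$.

Now round each breakpoint down to a multiple of $2^{-b}$. The joint action of a neighborhood changes on a set of times of measure at most $k\ell2^{-b}$. Since $\sum_p|G_{i,p}(a)|\le m$, the accuracy worsens by at most $2mk\ell2^{-b}$. This is at most $\varepsilon/2$ for some $b=O(\log(1/\varepsilon))$. ∎

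## 5 A LEARNING-DYNAMICS VIEW

In Section 4, a linear program enforced condition (4) for all players at once. We now show that a player can enforce it alone, up to a small error, whatever the others do.

### 5.1 THE LEARNING RULE

Start with $\sigma_p=8$ and $z_p=0$ for every $p$. In round $t$:

1. Play $x^t=\pi(\lambda)$, where $\lambda_p=(1+4z_p)/\sigma_p$.
2. Observe $u^t$ and add $g_p(x^t,u^t)/\sigma_p$ to $z_p$.
3. If $\|z\|_\infty>r$ or $t$ is a power of two, end the epoch: set $\sigma_p\leftarrow\max\{\sigma_p(1-z_p),\,8\sqrt{t+1}\}$ and then $z\leftarrow0$.

This is a form of regret matching in the tradition of Foster and Vohra [1999] and Hart and Mas-Colell [2000]. The player leaves an action faster when its allowance for regretting that action is small. The factor $1+4z_p$ makes it overreact to the regret accumulated in the current epoch. Soleymani and Piliouras [2026] also correct regret-matching weights multiplicatively, using the last round's payoffs, in order to obtain fast rates in self-play.

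Here the overreaction turns fluctuations in payoffs into growth of the allowances, much as a rebalanced portfolio profits from fluctuating prices [Cover, 1991]. Larger allowances then make the player harder to move.

*Proof of Theorem 1.* At the start of every round, $\|z\|_\infty\le r$. The rates are therefore positive, and by Lemma 1(b), $x^t$ is $\theta$-close to the anchor $\pi(1/\sigma)$. This anchor has full support and is constant during an epoch. Since $\sigma_p\ge8$, we have $\|z\|_\infty\le r+1/8\le1/2$ after every round.

An epoch that starts in round $t_0$ has $\sigma_p\ge8\sqrt{t_0}$ and ends before round $2t_0$. Hence $\sigma_p^2\ge32t$ in each of its rounds $t$.

Let $\Psi(z)=\sum_pz_p+2\|z\|_2^2$, and let $\delta$ be the change of $z$ in Step 2 of round $t$. By Lemma 1(a), $\sum_p(1+4z_p)\delta_p=0$. Also $\|g(x^t,u^t)\|_2^2\le m$. Therefore
$$\Psi(z+\delta)-\Psi(z)=\sum_p(1+4z_p)\delta_p+2\|\delta\|_2^2=2\|\delta\|_2^2\le\frac m{16t}.$$
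Each epoch starts with $\Psi=0$, so (4) holds with $\eta_e=\sum_{t\in e}m/(16t)$.

Regard the last epoch as ending at round $T$, and apply Lemma 2 with $B_0=8$ and $B=8\sqrt{T+1}$. Since $(B+T)/8\le T+1$,
$$\Lambda\le m(m-1)\ln(T+1)+\frac m{16}(1+\ln T)\le m^2\ln(T+1).$$
The sum of the positive regrets is at most
$$8m^2+8m^2\sqrt{T+1}\ln(T+1)\le17m^2\sqrt{T+1}\ln(T+1).$$
At most $\Lambda/r^2$ epochs end with $\|z\|_\infty>r$, and there are at most $\log_2T+2$ others. The total is at most $401m^4\theta^{-2}\ln(T+1)$. ∎

*Proof of Theorem 2.* The accuracy of $P^T$ follows from the regret bound. Identify round $t$ with $[(t-1)/T,t/T)$, and define $D$ by (6) from the strategies and anchors of that round. This is an anchored path of length $O(m^4k^{10}\log(T+1))$ whose marginals are those of $P^T$.

For (a), apply Lemma 3(b) to the payoffs and gains, with $F=m^2$. For (b), apply it to the indicators of the joint actions of each neighborhood, with $F=m^k$.

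The coloring and the owners depend only on the graph. A table of $j$ depends only on the play within distance 3 of $j$ and the payoffs within distance 2. Player $h$ needs only its own anchors and the tables of the players $j\in N_h$. ∎

The history of play does not have to be stored. Each owner $j$ keeps the nearby anchors and the running sums of its functions $D_S$ over the intervals of $\Pi_j$. For fixed $k$ and $m$, this is $O(\log T)$ real numbers.

### 5.2 THE LOWER BOUND

The argument follows the reasoning of Kelly [1956]: a bet with edge $\theta$ increases log-wealth by only about $\theta^2$.

*Proof of Proposition 1.* Let $\rho=(1+\theta)/(1-\theta)$. Call $x$ and $x'$ *comparable* if $x\le\rho x'$ and $x'\le\rho x$ coordinatewise. Two strategies that are $\theta$-close to the same anchor are comparable.

The rule is deterministic, so an adversary knows $x^t$ before choosing $u^t$. It divides time into *runs*, starting a new run whenever $x^t$ is not comparable to the first strategy of the current run. The starts of two consecutive runs cannot lie in the same anchoring interval. Hence there are at most $L$ runs.

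Call the actions 0 and 1, and put
$$s_0=2R-R_{(0,1)}(t),\qquad s_1=2R-R_{(1,0)}(t).$$
Both are at least $R$ at all times. Otherwise, zero payoffs in the remaining rounds would contradict the regret guarantee.

Consider a run that starts with strategy $q$ and values $s_0,s_1$. By symmetry, assume $q(0)/s_0\ge q(1)/s_1$. The adversary pays $u(0)=0$ and $u(1)=1$ throughout the run. The values at its end are $s_0(1-v)$ and $s_1(1+w)$, where
$$v=\sum_tx^t(0)/s_0,\qquad w=\sum_tx^t(1)/s_1,$$
with sums over the run. Comparability gives $w\le\rho^2v$, and $v\le1$. The product $s_0s_1$ is thus multiplied by at most
$$\max_v\,(1-v)(1+\rho^2v)=\Big(\frac{\rho+\rho^{-1}}2\Big)^2=\Big(\frac{1+\theta^2}{1-\theta^2}\Big)^2\le e^{6\theta^2}.$$

The product starts at $4R^2$, and each factor is at least $R$. So each factor is at most $4Re^{6\theta^2L}$ at the start and end of every run.

The number of rounds in the run above is $vs_0+ws_1$. This is at most the initial value of $s_0$ plus the final value of $s_1$, and hence at most $8Re^{6\theta^2L}$. Summing over the runs proves the first claim. The second follows from $\theta^2L\le e^{\theta^2L}$. ∎

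### 5.3 NEGOTIATING THE TABLES

Once the anchors are known, the players can discard the rest of their history and negotiate the tables by update (2). Each player raises a multiplier when the corresponding gain is too large, as in Ortiz et al. [2007]. By (1) and (7), a player's update uses only information within distance 5.

*Proof of Theorem 3.* By (7), the constraints are affine in $Q$. The objective is continuous and strictly concave on a product of simplices. The tables $Q^\circ$ of Lemma 3(a) satisfy every constraint with slack at least $\varepsilon$. Since $Q^\circ_{j,I}\le2\bar x_{N_j}(I)$, they also have $\mathcal H(Q^\circ)\ge-n$.

There is thus a unique maximizer $Q^*$. By Slater's condition, strong duality holds and the dual optimum is attained.

Define
$$\mathcal L(Q,\lambda)=\mathcal H(Q)-\sum_{i,p}\lambda_{i,p}\big(\mathbb E_{P_Q}G_{i,p}-2\varepsilon\big),\qquad\phi(\lambda)=\max_Q\mathcal L(Q,\lambda).$$
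By (7), the maximization separates over the tables. Its unique solution is (1), and
$$\mathcal L(Q,\lambda)=\phi(\lambda)-\sum_{j,I}w_{j,I}\,\mathrm{KL}\big(Q_{j,I}\,\|\,Q^\lambda_{j,I}\big).\tag{9}$$
Therefore $Q^*=Q^{\lambda^*}$, where $\lambda^*$ minimizes $\phi$ over $\lambda\ge0$. Moreover,
$$0\ge\mathcal H(Q^*)=\phi(\lambda^*)\ge\mathcal L(Q^\circ,\lambda^*)\ge-n+\varepsilon\|\lambda^*\|_1,$$
so $\|\lambda^*\|_2\le n/\varepsilon$.

Up to an affine function, $\phi$ is the $w$-weighted sum of the logarithms of the normalizing constants in (1). Its partial derivatives are $2\varepsilon-\mathbb E_{P_{Q^\lambda}}G_{i,p}$. For any vector $v$, the Cauchy–Schwarz inequality and $|G^{j,I}_{i,p}|\le1$ give
$$v^\top\nabla^2\phi\,v=\sum_{j,I}w_{j,I}\,\mathrm{Var}_{Q^\lambda_{j,I}}\Big(\sum_{i:\,d(i,j)\le2}\sum_pv_{i,p}G^{j,I}_{i,p}\Big)\le\frac{k^2m^2}\chi\sum_j\sum_{i:\,d(i,j)\le2}\|v_i\|_2^2\le m^2\|v\|_2^2 .$$

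Thus (2) is projected gradient descent, with step $1/m^2$, on a convex function whose gradient is $m^2$-Lipschitz. After $s$ steps from zero, the standard bound for this method [Beck and Teboulle, 2009, Theorem 3.1] gives
$$\phi(\lambda)-\phi(\lambda^*)\le\frac{m^2\|\lambda^*\|_2^2}{2s}\le\frac{m^2n^2}{2\varepsilon^2s}.$$

Since $Q^*$ is feasible, $\mathcal L(Q^*,\lambda)\ge\phi(\lambda^*)$. By (9), the last bound therefore also holds for $\sum_{j,I}w_{j,I}\,\mathrm{KL}(Q^*_{j,I}\|Q^\lambda_{j,I})$. This sum is the divergence between the two laws of $(\tau,c,a)$, which is at least the divergence between the two laws of $a$. ∎

## 6 DISCUSSION

**On the role of the clock.** A schedule of length one whose law is an $\varepsilon$-CE is an $\varepsilon$-Nash equilibrium. Finding one is PPAD-hard for some constant $\varepsilon$, even with bounded degree and two actions [Rubinstein, 2018]. Theorem 4 shows that logarithmic length is enough for tractability. The clock is shared by the whole population, so our equilibria need not be Markov networks. The block laws are Markov networks only after conditioning on the time and the color.

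**Approximate vs. exact equilibria.** Our bounds do not give short schedules for exact CE. We do not know whether a polynomial-time algorithm can achieve length independent of both $n$ and $\varepsilon$ for fixed $k$ and $m$. Proposition 1 does not exclude this, since it concerns a learner facing arbitrary payoffs. We also make no claim about the welfare of the equilibria found, or about their entropy compared with that of the Maxent CE.

**Conclusions.** For a fixed number of actions, no-regret learning requires only logarithmically many large changes of strategy. In graphical games of bounded degree, everything between those changes can be summarized inside neighborhoods. This yields approximate correlated equilibria of nearly linear size that can be learned without knowledge of the other players' payoffs, computed to high precision in polynomial time, and sampled exactly, whatever the tree-width.
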